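# On the border between global and pointwise adaptive estimation

Claude

*Autonomous unpublished manuscript*

Let a signal be observed in Gaussian white noise, and let the squared error of its estimator be integrated against a given probability measure $\mu$. Lebesgue measure gives the global error, for which adaptation to unknown smoothness is free. A point mass gives the pointwise error, for which it is not. We classify all measures in this respect. For analytic functions, the sharp constant survives adaptation if and only if $\mu$ has no atoms, and we express the exact asymptotic price of a wide range of classes through the masses of the atoms. For Lipschitz functions of order $\alpha$, the rate survives if and only if the Rényi entropy of order $2\alpha+1$ of $\mu$ at resolution $h$ is at least $\ln\ln(1/h)-O(1)$, and we find the adaptive rate for every $\mu$. The two borders differ even among absolutely continuous measures. One estimator serves the union of all the classes.

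*Keywords:* analytic and Lipschitz functions; efficiency; price of adaptation; Rényi entropy; weighted squared error

## 1. Introduction

Unknown smoothness costs nothing under integrated squared error (Efromovich and Pinsker 1984), whereas at a point it costs a logarithmic factor for Lipschitz functions (Lepskii 1990; Brown and Low 1996; Lepski and Spokoiny 1997). Efromovich (1998) found a parallel contrast for analytic functions, where the sharp constant is at stake, and showed that the union of the two families brings no further loss. Related pointwise problems are treated by Lepski and Levit (1998) and, for general linear functionals, by Cai and Low (2005b).

Both errors have the form $\int(\hat f-f)^2\,d\mu$, and with known smoothness the choice of $\mu$ affects neither the Lipschitz rate nor the analytic constant. What property of $\mu$, then, makes an error global? And is it the same property for the two families?

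The closest work that we know is that of Cai and Low (2005a). They obtained the adaptive Lipschitz rates when $\mu$ is uniform on a shrinking interval or is a rescaled continuous weight. A single width then governs the answer. Their setting does not include singular measures, unbounded weights, several atoms or analytic classes.

We answer both questions for arbitrary $\mu$. For analytic functions only the atoms matter. If the analyticity parameter is known up to a large factor $b$, the risk is inflated by $2p_1\ln b$ to first order, where $p_1$ is the largest atom. For equal atoms, the price vanishes asymptotically once their number exceeds $6.52\ln b$. For Lipschitz functions, Lepskii's logarithm is divided by an effective number of points, which depends on the order $\alpha$. Consequently an error can be global for rough functions, fail to be global for smoother ones, and be global again for analytic ones.

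Section 2 describes the model and the estimators. Analytic functions are studied in Section 3, and the Lipschitz classes are added in Section 4. The Appendix contains the proofs.

## 2. Model, notation and estimators

On the circle $[0,1)$ we observe
$$dY(y)=f(y)\,dy+n^{-1/2}\,dW(y).$$
Write $\ell=\ln n$. Let $\mu$ be a known Borel probability measure, and let $p_1\ge p_2\ge\cdots$ be the masses of its atoms, padded with zeros. The norms in $L_2(dy)$ and $L_2(\mu)$ are $\|\cdot\|$ and $\|\cdot\|_\mu$. The risk over a class $\mathcal F$ is
$$R(\hat f,\mathcal F)=\sup_{f\in\mathcal F}\mathrm E_f\|\hat f-f\|_\mu^2 .$$

Let $\varphi_0=1$, $\varphi_{2j-1}(y)=\sqrt2\sin 2\pi jy$ and $\varphi_{2j}(y)=\sqrt2\cos2\pi jy$. Put $\theta_j=\int f\varphi_j$ and $\hat\theta_j=\int\varphi_j\,dY$. We use the classes of Efromovich (1998).

- The analytic class $A_\gamma$ consists of the functions whose coefficients of frequency $j$ are at most $Me^{-\gamma j}$ in absolute value, for all $j\ge0$.
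- The class $Lip_\alpha$ consists of the periodic functions with $|f^{(k)}(y)-f^{(k)}(z)|\le L|y-z|^{\alpha-k}$, where $k=\lceil\alpha\rceil-1$. Any $\alpha>0$ is allowed.

Throughout, $q=2\alpha+1$ and $r=2\alpha/q$. The variables $\xi_i$ are independent standard normal. Positive constants $c$ and $C$ may depend on the class unless stated otherwise. Dyadic intervals are half-open.

For analytic functions we use
$$\hat f_t=\sum_{j\le 2m(t)}\hat\theta_j\varphi_j,\qquad m(t)=\lceil t\ell/2\rceil,$$
with two selection rules of Lepskii's type. Given a finite grid $G\subset(0,\infty)$ and $K\ge1$, set
$$\hat t=\min\{s\in G:\ \|\hat f_t-\hat f_s\|_\mu^2\le(1+K)(t-s)\ell/n\ \text{ for all }t\in G,\ t>s\}.\tag{2.1}$$
The cruder index $\check t$ is defined in the same way, with the grid $\{1,2,4,\dots\}\cap[1,\ell]$ and the threshold $t^2\ell/n$.

If $\mu$ has atoms, put $f^A=\hat f_{\check t}$. Otherwise put $f^A=\hat f_{\hat t}$, with $K=1$ and $G=G_k=\{i/k:1\le i\le k^2\}$. Here $k=k_n\to\infty$ slowly, at a speed that depends only on $\mu$ and is chosen in the Appendix.

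For Lipschitz functions the bandwidth varies with $\mu$. Let $v$ run over the powers of 2 in $[\ell^3,n]$. Call a dyadic interval $I$ *admissible* if
$$\max\{1,\ell\mu(I)\}\le v|I|.\tag{2.2}$$
Starting from $[0,1)$, bisect an interval whenever both of its halves are admissible. This Calderón–Zygmund stopping rule produces a partition $\mathcal P_v$.

Let $V_m$ be the de La Vallée Poussin kernel, whose Fourier multipliers are $\min\{1,(2-|j|/m)_+\}$. Define
$$\tilde f_v(y)=\int V_{1/|I|}(y-z)\,dY(z),\qquad y\in I\in\mathcal P_v,$$
$$\hat v=\min\{v:\ \|\tilde f_w-\tilde f_v\|_\mu\le\lambda(w/n)^{1/2}\ \text{ for all }w>v\},$$
where $\lambda$ is a sufficiently large absolute constant. This estimator smooths more where $\mu$ is concentrated.

For the union, let $f^*=f^A$ if $\|f^A-\tilde f_{\hat v}\|_\mu^2\le\ell^8/n$, and let $f^*=\tilde f_{\hat v}$ otherwise. None of $\alpha,L,\gamma,M$ is used by $f^*$.

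## 3. Adaptation for analytic functions

With known $\gamma$, the usual argument gives, for every $\mu$,
$$\inf_{\hat f}R(\hat f,A_\gamma)=\gamma^{-1}\frac{\ell}{n}[1+o(1)].\tag{3.1}$$
An estimator attaining (3.1) is called *efficient* on $A_\gamma$.

**Theorem 3.1.**

(a) *If $\mu$ has no atoms, then $f^A$ is efficient on every $A_\gamma$.*

(b) *If $\mu$ has an atom and $\hat f$ is efficient on some $A_\gamma$, then $(n/\ell)R(\hat f,A_{\gamma'})\to\infty$ for every $\gamma'<\gamma$.*

(c) *For every $\mu$ and $\gamma$, $R(f^A,A_\gamma)=O(\ell/n)$.*

Thus every continuous measure, even one of dimension zero, behaves like Lebesgue measure. An atom of any mass rules out efficiency on two classes.

We measure what the atoms cost by
$$\kappa_n(\mu,b)=\inf_{\hat f}\ \sup_{\gamma_0\le\gamma\le b\gamma_0}\frac{R(\hat f,A_\gamma)}{\gamma^{-1}\ell/n}.$$
Put $H(u)=u-\ln(1+u)$ and
$$\Psi(x)=\sup\Big\{\sum_ip_iu_i:\ u_i\ge0,\ \sum_iH(u_i)\le2x\Big\}.$$

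**Theorem 3.2.** *For every $\varepsilon>0$ there is $b_0$, depending on $\varepsilon$ alone, with the following property. For all $b\ge b_0$, all $\mu,\gamma_0,M$, and all sufficiently large $n$,*
$$1-\varepsilon\le\frac{\kappa_n(\mu,b)}{\max\{1,\Psi(\ln b)\}}\le1+\varepsilon.\tag{3.2}$$
*The upper bound is attained by the rule* (2.1).

For a fixed measure with an atom, Lemma A.2 shows that the price is asymptotic to $2p_1\ln b$. For a point mass it is $2\ln b$, in agreement with the cost of doing well at one value of a normal mean (Bickel 1983; Brown and Low 1996). Efromovich (1998) obtained the lower bound $\frac18\ln b$ for pointwise estimators that are efficient on the smallest class.

Since (3.2) is uniform in $\mu$, the measure may change with $b$. If $\mu$ is uniform on $k$ points, then $\Psi(\ln b)$ is the root of $H(u)=2\ln(b)/k$. Hence, letting first $n$ and then $b$ tend to infinity, the price tends to 1 if and only if
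$$\liminf_{b\to\infty}\frac{k}{\ln b}\ge\frac{2}{1-\ln2}=6.517\ldots$$

## 4. Adding the Lipschitz classes

With known $\alpha$, the minimax risk over $Lip_\alpha$ is of order $n^{-r}$ for every $\mu$. Define
$$\omega(\delta)=\sup\Big\{\sum_I\mu(I)|I|^{2\alpha}:\ \sum_I|I|^{2\alpha+1}\le\delta\Big\},\qquad \psi_n=n^{-r}+\omega(\ell/n),$$
where the supremum is over finite families of disjoint dyadic intervals. Clearly $\omega(\delta)\le\delta^r$.

**Theorem 4.1.**

(a) *For all $\alpha$ and $L$, and for large $n$,*
$$R(f^*,Lip_\alpha)\le C\psi_n.\tag{4.1}$$
*The same estimator has risk $O(\ell/n)$ on every $A_\gamma$. If $\mu$ has no atoms, it is efficient on every $A_\gamma$.*

(b) *Let $\varepsilon>0$. For large $n$, every estimator whose risk at $f=0$ is at most $n^{-r-\varepsilon}$ satisfies*
$$R(\hat f,Lip_\alpha)\ge c_\varepsilon\psi_n.\tag{4.2}$$

*In* (4.1) *and* (4.2), *neither the constants nor the required size of $n$ depend on $\mu$.*

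The hypothesis of (b) holds for every estimator that is rate optimal on an analytic class or on a smoother Lipschitz class. So $\psi_n$ is the adaptive rate.

The measure may also depend on $n$ in these two bounds. For the uniform measure on an interval of length $a_n$ we have $\omega(\delta)\asymp\min\{\delta^r,\delta/a_n\}$, which gives the three regimes of Cai and Low (2005a).

Say that the order $\alpha$ is *free* for $\mu$ if some estimator is rate optimal both on $Lip_\alpha$ and on the analytic classes. By Theorem 4.1, this means $\psi_n=O(n^{-r})$, and $f^*$ is rate optimal for all free orders at once. Set
$$D_\alpha(j)=\Big(\sum_{|I|=2^{-j}}\mu(I)^{2\alpha+1}\Big)^{-1/(2\alpha)}.$$
This is the exponential of the Rényi entropy of order $2\alpha+1$. It counts the dyadic cells that $\mu$ effectively occupies.

**Theorem 4.2.** *Let $j_n=\lceil q^{-1}\log_2n\rceil$ and $j_n'=\lceil q^{-1}\log_2(n/\ell)\rceil$. Then*
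$$c\left[\frac{1+\ell/D_\alpha(j_n)}{n}\right]^r\le\psi_n\le C\left[\frac{1+\ell/D_\alpha(j_n')}{n}\right]^r.\tag{4.3}$$
*In particular, $\alpha$ is free if and only if $\inf_{j\ge1}D_\alpha(j)/j>0$.*

The number $1/D_\alpha(j)$ is the power mean of order $2\alpha$, under $\mu$, of the mass of the cell containing $y$. It is therefore non-decreasing in $\alpha$. So every measure has a critical order $\alpha^*\in[0,\infty]$: smaller orders are free and larger ones are not.

An atom forces the full penalty $\ell^r$ for every $\alpha$. If $\mu(I)\le C/\ln(e/|I|)$ for all intervals, as for the Cantor measure, then every order is free.

All intermediate values of $\alpha^*$ occur for measures with a density. Let $\mu([0,y])=[\ln(e/y)]^{-s}$ with $0<s<1$. At level $j$ the first cell has mass of order $j^{-s}$. The cell starting at $k2^{-j}$ has mass at most $C/(kj^{1+s})$ for $1\le k\le2^{j/2}$, and at most $1/k$ otherwise. Hence $\sum\mu(I)^q\asymp j^{-sq}$, and
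$$\psi_n\asymp n^{-r}(\ln n)^{(r-s)_+},\qquad\alpha^*=\frac{s}{2(1-s)}.$$
For this weight, orders $\alpha\le\alpha^*$ pay nothing and orders $\alpha>\alpha^*$ pay a power of $\ln n$, while analytic functions keep even their sharp constant.

## Appendix

We use two standard facts about a centred Gaussian vector $Z$ in a Hilbert space with covariance operator $\Gamma$:
$$\mathrm E\|Z\|^{2k}\le C_k(\operatorname{tr}\Gamma)^k,\qquad P\{\|Z\|>(\operatorname{tr}\Gamma)^{1/2}+(2x\|\Gamma\|)^{1/2}\}\le e^{-x}.\tag{A.1}$$

Write $(n/\ell)^{1/2}(\hat f_t-f)=Z_t+B_t$, where $Z_t$ is centred and $B_t$ is deterministic, and put $Z_0=0$. The process $Z_t$ has independent increments, and its law does not depend on $f$. Summing a geometric series gives
$$\sup_y|B_t(y)|\le C\ell^{-1/2}\qquad(f\in A_\gamma,\ t\ge1/\gamma).\tag{A.2}$$

The first lemma is an operator version of Wiener's theorem on the atoms of a measure.

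**Lemma A.1.** *Fix $0\le s<t$, and let $\Gamma_n$ be the covariance operator of $Z_t-Z_s$ in $L_2(\mu)$. Then $\operatorname{tr}\Gamma_n\to t-s$, and the ordered eigenvalues of $\Gamma_n$ converge to $((t-s)p_i)_i$ in the square-summable norm. Consequently*
$$\|Z_t-Z_s\|_\mu^2\Rightarrow(t-s)(1+X),\qquad X=\sum_ip_i(\xi_i^2-1),$$
*and the variance of the left side tends to $2(t-s)^2\sum p_i^2\le2(t-s)^2p_1$.*

**Proof.** The kernel of $\Gamma_n$ is $\ell^{-1}\sum\cos2\pi j(y-z)$. The sum is over $m(s)<|j|\le m(t)$, or over $|j|\le m(t)$ if $s=0$. This kernel is uniformly bounded and tends pointwise to $(t-s)1\{y=z\}$, so it converges in $L_2(\mu\otimes\mu)$.

Thus $\Gamma_n$ converges in Hilbert–Schmidt norm to an operator whose non-zero eigenvalues are the non-zero numbers $(t-s)p_i$. The Hoffman–Wielandt inequality gives the convergence of the eigenvalues. The trace equals the constant value of the kernel on the diagonal. The remaining assertions follow by diagonalizing $\Gamma_n$. □

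**Lemma A.2.** *For $x>0$ and $a\ge1$,*
$$\Psi(ax)\le a\Psi(x),\qquad 2p_1x\le\Psi(x)\le2p_1x+2(p_1x)^{1/2},\qquad P\{X>\Psi(x)\}\le e^{-x}.$$

**Proof.** Convexity gives $H(u/a)\le H(u)/a$, and hence the first inequality. For the lower bound on $\Psi$, take $u_1=2x$. For the upper bound, use $u\le H(u)+[2H(u)]^{1/2}$, the Cauchy–Schwarz inequality and $\sum p_i^2\le p_1$.

The last assertion is Chernoff's bound; compare Laurent and Massart (2000). We may assume $p_1>0$. Choose $z\in(0,1/p_1)$ so that $u_i=zp_i/(1-zp_i)$ satisfy $\sum H(u_i)=2x$. Since $zp_i(1+u_i)=u_i$,
$$P\Big\{X>\sum p_iu_i\Big\}\le e^{-z\sum p_iu_i/2}\,\mathrm Ee^{zX/2}=e^{-\sum H(u_i)/2}=e^{-x}.\qquad\square$$

**Lemma A.3.** *Let $G$ have $N\ge2$ points, the largest being $T$. Let $K\ge1$, $K>\Psi(x)$ and $0<\eta<1$. If $\tau\in G$ and $\tau\ge1/\gamma$, then*
$$\limsup_n\frac n\ell R(\hat f_{\hat t},A_\gamma)\le\tau\big[K+C(Kp_1\ln N)^{1/2}\big]+C_\eta TN^2e^{-(1-\eta)x},\tag{A.3}$$
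*where $C$ is absolute and $C_\eta$ depends only on $\eta$.*

**Proof.** Norms and inner products are those of $L_2(\mu)$, and all terms $o(1)$ are uniform over $A_\gamma$.

Suppose first that $\hat t=s\le\tau$. Put $d_s=B_\tau-B_s$ and $\Delta_s=Z_\tau-Z_s$. By (A.2), the normalized error is $Z_s-d_s+o(1)$. We have the identity
$$\|Z_s-d_s\|^2=\|Z_s\|^2-\|\Delta_s\|^2+\|d_s+\Delta_s\|^2-2\langle d_s,Z_\tau\rangle.$$
By (2.1), $\|d_s+\Delta_s\|^2\le(1+K)(\tau-s)$. In particular $\|d_s\|\le(2K\tau)^{1/2}+\|\Delta_s\|$. Since $s+K(\tau-s)\le K\tau$, it follows that
$$\|Z_s-d_s\|^2\le K\tau+U_1+U_2+2[(2K\tau)^{1/2}+U_3]U_4.\tag{A.4}$$
Here $U_1,\dots,U_4$ are the maxima, over grid points $s\le\tau$, of
$$\big|\|Z_s\|^2-s\big|,\qquad\big|\|\Delta_s\|^2-(\tau-s)\big|,\qquad\|\Delta_s\|,\qquad|\langle d_s,Z_\tau\rangle|/\|d_s\|,$$
with $0/0=0$.

After centring, $\|Z_s\|^2$ is a martingale, and $\|\Delta_s\|^2$ is a martingale in reversed time. Doob's inequality and Lemma A.1 give
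$$\mathrm EU_1^2,\ \mathrm EU_2^2\le8\tau^2p_1+o(1),\qquad\mathrm EU_3^2\le4\tau+o(1).$$
The $d_s$ are deterministic, so $U_4$ is the largest modulus of at most $N$ centred normal variables with variances at most $\tau p_1+o(1)$. Thus $\mathrm EU_4^2\le C\tau p_1\ln N+o(1)$. Taking expectations in (A.4) gives the first term of (A.3).

Now suppose that $\hat t=t>\tau$. The preceding grid point $s\ge\tau$ violates one of at most $N$ inequalities in (2.1). By (A.2) and Lemmas A.1 and A.2, this has probability at most $Ne^{-x}+o(1)$. Hölder's inequality and (A.1) yield
$$\mathrm E\big[\|Z_t+B_t\|^21\{\hat t=t\}\big]\le C_\eta T(Ne^{-x})^{1-\eta}+o(1).$$
Summing over $t$ gives the second term. □

**Proof of (3.1) and Theorem 3.1.** By (A.2), $\hat f_{1/\gamma}$ attains the right side of (3.1). For the lower bound we follow Efromovich (1998, Lemma A.1).

Let $m_0=\lfloor(\ell/2-2\ln\ell)/\gamma\rfloor$. Take $\theta_0,\dots,\theta_{2m_0}$ independent and uniform on $[-\ell n^{-1/2},\ell n^{-1/2}]$, and let the other coefficients vanish. For large $n$ this prior is supported by $A_\gamma$.

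The Bayes risk for a normal mean with unit variance and a uniform prior on $[-\ell,\ell]$ tends to 1. Hence the posterior mean $\bar f$ has the same Bayes risk $(2m_0+1)n^{-1}[1+o(1)]$ at every point. This proves (3.1).

(a) Here $p_1=0$ and $\Psi=0$. With $K=1$ and $x\to\infty$, the right side of (A.3) becomes $\tau$.

For each $k\ge2$, consider the finitely many classes $A_{1/\tau}$ with $\tau\in G_k$ and $M=k$. There is an increasing sequence $n_k$ such that, for $n\ge n_k$, the rule with grid $G_k$ has risk at most $(\tau+1/k)\ell/n$ on each of them. Put $k_n=k$ for $n_k\le n<n_{k+1}$. For large $k$, any given $A_\gamma$ lies in one of these classes with $\tau\le1/\gamma+1/k$. This proves efficiency.

(b) Let $y_1$ be an atom of mass $p_1$. Under the above prior, efficiency and the orthogonality property of the posterior mean give $\mathrm E\|\hat f-\bar f\|_\mu^2=o(\ell/n)$. Therefore
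$$\mathrm E[\hat f(y_1)-\bar f(y_1)]^2=o(\ell/n).\tag{A.5}$$

Fix $a>0$ and $t\in(1/\gamma,1/\gamma')$. Put $d=m(t)-m_0$ and
$$g(y)=a\Big(\frac2{nd}\Big)^{1/2}\sum_{m_0<j\le m(t)}\cos2\pi j(y-y_1).$$
Then $n\|g\|^2=a^2$ and $g(y_1)^2\sim a^2(t-1/\gamma)\ell/n$. For large $n$, we have $f+g\in A_{\gamma'}$ for every $f$ in the support of the prior.

Let $\mathrm E'$ refer to drawing $f$ from the prior and observing the signal $f+g$. The likelihood ratio of this joint law with respect to the original one has second moment $e^{a^2}$. By (A.5) and the Cauchy–Schwarz inequality,
$$\mathrm E'|\hat f(y_1)-\bar f(y_1)|=o\big((\ell/n)^{1/2}\big).$$
Also $\mathrm E'[\bar f(y_1)-f(y_1)]=0$, because $\bar f$ uses only frequencies up to $m_0$. Jensen's inequality now gives
$$\liminf_n\frac n\ell R(\hat f,A_{\gamma'})\ge p_1a^2(t-1/\gamma).$$
Since $a$ is arbitrary, (b) follows.

(c) Only $\hat f_{\check t}$ remains to be considered. Let $\tau$ be the first point of its grid with $\tau\ge1/\gamma$. On $\{\check t\le\tau\}$ the normalized squared error is at most $2\tau^2+2\|Z_\tau+B_\tau\|_\mu^2$, which has bounded mean.

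For $t>\tau$, Markov's inequality with eighth moments, (A.1) and (A.2) give
$$P(\check t=t)\le C\sum_{t'\ge t}(t')^{-4}\le Ct^{-4},$$
the sum being over the grid. By the Cauchy–Schwarz inequality this event contributes at most $C/t$ to the normalized risk. These bounds are summable over the grid. □

**Proof of Theorem 3.2.** Fix $\eta\in(0,1/4)$, and put $T=1/\gamma_0$ and $\Psi_0=\Psi(\ln b)$. Constants in this proof depend only on $\eta$.

*Upper bound.* Take
$$G=\{T(1+\eta)^{-k}:k\ge0\}\cap[T/b,T],\qquad x=(1+2\eta)\ln b,\qquad K=(1+3\eta)\max\{1,\Psi_0\}.$$
For large $b$ we have $2\le N\le C\ln b$. Lemma A.2 gives $K>\Psi(x)$ and $p_1\le K/(2x)$. Each $\gamma\in[\gamma_0,b\gamma_0]$ has a grid point $\tau\in[1/\gamma,(1+\eta)/\gamma]$, and $\gamma T\le b$. Applying Lemma A.3 to the finitely many classes $A_{1/\tau}$, we obtain
$$\limsup_n\kappa_n\le(1+\eta)K\Big[1+C\Big(\frac{\ln N}{\ln b}\Big)^{1/2}\Big]+CN^2b^{-\eta/2}.$$
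Choosing $\eta$ small and then $b$ large proves the upper bound.

*Lower bound.* By (3.1) we may assume $\Psi_0>1$. Now put $x=\ln(b)/(1+3\eta)$. Choose finitely many atoms $y_i$ and numbers $u_i\ge0$ such that $\sum H(u_i)\le2x$ and
$$\Sigma:=\sum p_iu_i\ge(1-\eta)\Psi(x)\ge\frac{1-\eta}{1+3\eta}\Psi_0.$$
Choose $U=U(\eta)$ so that $u\le(1+\eta)H(u)$ for $u>U$. For $u\le U$ we have $u^2\le CH(u)$.

Let the variables $\vartheta_i$ be independent, with $\vartheta_i=u_i^{1/2}$ if $u_i>U$, and $\vartheta_i\sim N(0,u_i)$ otherwise. Then $\sum p_i\vartheta_i^2$ has mean $\Sigma$. By Lemma A.2 its variance is at most $2Up_1\Sigma\le C\Sigma^2/x$.

Put $t=(1-\eta)T$. The $L_2(dy)$-normalized Dirichlet kernels of degree $m(t)$ centred at the $y_i$ have a Gram matrix tending to the identity. Gram–Schmidt orthogonalization and the reproducing property therefore give orthonormal trigonometric polynomials $e_i$ of degree at most $m(t)$ with
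$$e_i(y_j)=(t\ell)^{1/2}[1\{i=j\}+o(1)].$$

Take the random signal $f=n^{-1/2}\sum\vartheta_ie_i$. Its coefficients are uniformly $O_P(n^{-1/2})$, while $e^{-\gamma_0m(t)}$ is of order $n^{-(1-\eta)/2}$. So $f\in A_{\gamma_0}$ with probability tending to 1. With $\rho^2=t\Sigma\ell/n$, Chebyshev's inequality gives
$$P\{\|f\|_\mu\ge(1-\eta)\rho\}\ge1-C/x-o(1).\tag{A.6}$$

Let $Q$ be the marginal law of the data. Under $Q$, the variable $\ln(dQ/dP_0)$ is distributed as
$$\sum_{u_i>U}\Big(\frac{u_i}2+u_i^{1/2}\xi_i\Big)+\frac12\sum_{u_i\le U}\big[u_i\xi_i^2-\ln(1+u_i)\big].$$
Its mean is at most $(1+\eta)x$ and its variance is at most $Cx$. Hence every event $E$ satisfies
$$Q(E)\le e^{(1+2\eta)x}P_0(E)+C/x.\tag{A.7}$$

It suffices to consider estimators for which the supremum in the definition of $\kappa_n$ is at most $\Psi_0$. Since $0\in A_{b\gamma_0}$, such an estimator has $\mathrm E_0\|\hat f\|_\mu^2\le\Psi_0T\ell/(bn)$. The event $E=\{\|\hat f\|_\mu>\eta\rho\}$ therefore has $P_0(E)\le C/b=Ce^{-(1+3\eta)x}$. By (A.7), $Q(E)\le C/x$.

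Together with (A.6), this shows that, with probability at least $1-C/x-o(1)$, both $f\in A_{\gamma_0}$ and $\|\hat f-f\|_\mu\ge(1-2\eta)\rho$. Thus
$$\liminf_n\kappa_n\ge(1-\eta)(1-2\eta)^2(1-C/x)\Sigma.$$
Again choose $\eta$ small and then $b$ large. □

**Proof of Theorem 4.1(a).** *The noise.* Let $T_vg(y)=(V_{1/|I|}*g)(y)$ for $y\in I\in\mathcal P_v$. The noise of $\tilde f_v$ has covariance operator $n^{-1}T_vT_v^*$ in $L_2(\mu)$. Its trace is at most $4v/n$, because $\|V_m\|^2\le4m$ and $|I|\ge1/v$.

The kernel $V_m$ is a linear combination of two Fejér kernels, so $|V_m(y)|\le Cm/(1+m^2y^2)$ for $|y|\le1/2$. Hence $|T_vg|\le C\inf_I\mathcal Mg$ on $I$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. As in the usual proof of Carleson's embedding theorem, (2.2) and the $L_2$ maximal inequality give
$$\|T_vg\|_\mu^2\le C\sum_{I\in\mathcal P_v}\mu(I)\inf_I(\mathcal Mg)^2\le C\frac v\ell\|\mathcal Mg\|^2\le C\frac v\ell\|g\|^2,$$
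with absolute constants. The covariance operator thus has norm at most $Cv/(\ell n)$. By (A.1) with $x=10\ell$, an absolute $\lambda$ can be chosen so that
$$P\{\|\tilde f_v-T_vf\|_\mu>(\lambda/4)(v/n)^{1/2}\}\le n^{-10}.\tag{A.8}$$

*The selection.* Suppose that a grid point $v^*$ satisfies
$$\|T_wf-f\|_\mu\le(\lambda/4)(w/n)^{1/2}\qquad\text{for all }w\ge v^*.\tag{A.9}$$
Then $P(\hat v>v^*)\le C\ell n^{-10}$ by (A.8). On $\{\hat v\le v^*\}$,
$$\|\tilde f_{\hat v}-f\|_\mu\le\lambda(v^*/n)^{1/2}+\|\tilde f_{v^*}-f\|_\mu.$$
By (A.1), $\mathrm E\|\tilde f_w-f\|_\mu^8\le C(w/n)^4\le C$ for $w\ge v^*$. Using the Cauchy–Schwarz inequality on $\{\hat v>v^*\}$, we conclude that
$$\mathrm E\|\tilde f_{\hat v}-f\|_\mu^4\le C(v^*/n)^2.\tag{A.10}$$

*The bias.* The uniform error of $V_m*f$ is at most four times that of the best trigonometric approximation of degree $m$. It is therefore at most $Cm^{-\alpha}$ on $Lip_\alpha$, by Jackson's theorem (DeVore and Lorentz 1993), and at most $Ce^{-\gamma m}$ on $A_\gamma$. For $f\in Lip_\alpha$ this gives
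$$\|T_vf-f\|_\mu^2\le C\beta(v),\qquad\beta(v)=\sum_{I\in\mathcal P_v}\mu(I)|I|^{2\alpha}.$$
The partitions are refined as $v$ grows, so $\beta$ is non-increasing.

Call $I\in\mathcal P_v$ *heavy* if $|I|>1/v$. A heavy interval was not bisected because one of its halves had too much mass. Hence
$$\frac v{2\ell}<\frac{\mu(I)}{|I|}\le\frac v\ell.\tag{A.11}$$

Let $\delta=\ell/n$ and $v\ge2^{q+1}n\psi_n$. We claim that $\sum_{\rm heavy}|I|^q\le\delta$. Suppose not.

- If some heavy interval has $|I|^q>\delta$, pass repeatedly to its more massive half until $|I|^q\le\delta$.
- Otherwise, choose a subfamily of heavy intervals with $\sum|I|^q\in(\delta/2,\delta]$.

In both cases we obtain a disjoint family with $2^{-q}\delta<\sum|I|^q\le\delta$ and $\mu(I)>v|I|/(2\ell)$. Then $\omega(\delta)>2^{-q-1}v/n\ge\psi_n$, which is impossible.

By the claim, (A.11) and $v\ge n^{1/q}$,
$$\beta(v)\le v^{-2\alpha}+v\delta/\ell\le2v/n.$$
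As $\beta$ is non-increasing, (A.9) holds for some $v^*\asymp n\psi_n$. This point lies in the grid for large $n$, uniformly in $\mu$, because $n^{1/q}\le n\psi_n\le2\ell n^{1/q}$. Now (4.1) follows from (A.10) and $\|f^*-\tilde f_{\hat v}\|_\mu^2\le\ell^8/n$.

*Analytic signals.* By (A.11), every $I\in\mathcal P_v$ has $|I|\le2\ell/v\le2/\ell^2$. For $f\in A_\gamma$, all biases are thus at most $Ce^{-\gamma\ell^2/2}$, and (A.10) holds with $v^*\le2\ell^3$.

Markov's inequality and Theorem 3.1(c) give $P(f^*\ne f^A)=O(\ell^{-5})$. By the Cauchy–Schwarz inequality,
$$R(f^*,A_\gamma)\le R(f^A,A_\gamma)+O(\ell^3n^{-1}\ell^{-5/2})=R(f^A,A_\gamma)+o(\ell/n).\qquad\square$$

**Proof of Theorem 4.1(b).** Write $R=R(\hat f,Lip_\alpha)$. Fix a smooth function $\phi$ with $0\le\phi\le1$, equal to 1 on $[0,1]$ and supported in $(-1,2)$. Let $\phi_J$ be its copy rescaled to a short interval $J$, so that it is supported in the tripled interval $3J$. The Lipschitz constant of order $\alpha$ of $|J|^\alpha\phi_J$ is bounded uniformly in $J$.

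First we check that $R\ge cn^{-r}$. Take the dyadic cells of a length $h\asymp n^{-1/q}$. One of their four residue classes modulo 4 has mass at least $1/4$. Over this class take $f=a\sum\pm h^\alpha\phi_I$, with independent symmetric signs and a small constant $a$. The supports are disjoint, so $f\in Lip_\alpha$. Each sign is observed with a bounded signal-to-noise ratio, so its expected posterior variance is at least $c$. The Bayes risk is therefore at least $ch^{2\alpha}$.

Next choose a finite disjoint dyadic family $\mathcal I$ with
$$\sum|I|^q\le\ell/n,\qquad\sum\mu(I)|I|^{2\alpha}\ge\omega(\ell/n)/2.$$
Its tripled intervals may overlap heavily, so we pass to a Whitney decomposition. The function
$$\sigma(y)=\max_{I\in\mathcal I}\big(|I|-\operatorname{dist}(y,I)\big)_+$$
is 1-Lipschitz, is at least $|I|$ on $I$, and satisfies $\int\sigma^{2\alpha}\le3\ell/n$.

Among the maximal dyadic intervals $J$ with $2|J|\le\inf_J\sigma$, let $\mathcal J$ consist of those that meet $\bigcup\mathcal I$. They cover $\bigcup\mathcal I$. By maximality, the parent of $J$ contains a point where $\sigma<4|J|$. Hence
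$$|J|\le\sigma\le7|J|\quad\text{on }3J.$$
It follows that $\mathcal J$ is finite and that no point lies in more than nine of the intervals $3J$.

Thus $g=a\sum_{J\in\mathcal J}|J|^\alpha\phi_J$ belongs to $Lip_\alpha$ for a small constant $a$. Moreover, $g\le9a\sigma^\alpha$ everywhere, and $g\ge a(|I|/7)^\alpha$ on each $I\in\mathcal I$. Taking also $243a^2\le\varepsilon$, we get
$$n\|g\|^2\le\varepsilon\ell,\qquad\|g\|_\mu^2\ge c\,\omega(\ell/n).$$

The change of measure of Brown and Low (1996) gives
$$\mathrm E_g\|\hat f\|_\mu\le\big(e^{n\|g\|^2}\,\mathrm E_0\|\hat f\|_\mu^2\big)^{1/2}\le n^{-r/2}.$$
Therefore $\|g\|_\mu\le R^{1/2}+n^{-r/2}\le CR^{1/2}$. Together with $R\ge cn^{-r}$, this proves (4.2). □

**Proof of Theorem 4.2.** Put $\delta=\ell/n$ and $S(j)=\sum_{|I|=2^{-j}}\mu(I)^q$, so that $S(j)^{1/q}=D_\alpha(j)^{-r}$.

In a family competing for $\omega(\delta)$, every interval has length at most $2^{-j_n'}$. By disjointness, $\sum\mu(I)^q\le S(j_n')$. Hölder's inequality then gives $\omega(\delta)\le\delta^rS(j_n')^{1/q}$, and hence the upper bound in (4.3).

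For the lower bound let $j=j_n$. To each cell $I$ of level $j$ assign the length $h_I=[\delta/S(j)]^{1/q}\mu(I)\le1$. Then
$$\sum h_I^q=\delta,\qquad\sum\mu(I)h_I^{2\alpha}=\delta^rS(j)^{1/q}.$$
The cells with $h_I<2^{-j}$ contribute at most $2^{-2\alpha j}\le n^{-r}$ to the second sum.

Replace every other cell by the dyadic interval containing it whose length lies in $(h_I/2,h_I]$. Keep the maximal intervals so obtained. They are disjoint, and the $q$th powers of their lengths sum to at most $\delta$. Hence
$$\omega(\delta)\ge4^{-\alpha}\big[\delta^rS(j)^{1/q}-n^{-r}\big],$$
which proves the lower bound in (4.3).

Finally, $j_n\asymp j_n'\asymp\ell$, and $j_n$ takes every large integer value. So (4.3) shows that $\psi_n=O(n^{-r})$ if and only if $\inf_jD_\alpha(j)/j>0$. □
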